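\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Rk}{\mathbf{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\begin{center}
{\Large On the Trajectories of Control-Affine Urysohn Systems\\[1mm] which Require the Total Control Resource}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\textbf{Abstract.}
A control-affine Urysohn integral equation is studied under Lipschitz and contraction conditions, with controls in a closed ball of $L_q$, $1<q<\infty$. A trajectory is called exhaustive if it cannot be generated with less than the total control resource. It is proved that a generic trajectory either is exhaustive or has a Euclidean neighbourhood in the set of trajectories. For $k=0$ and $k=1$, all continuous $k$-parameter families of trajectories can be approximated by families of exhaustive trajectories if and only if they can all be approximated by families along which the control operator has infinite rank. For every $k\geq 2$ this criterion is false. A smooth Volterra system is constructed whose control operator has infinite rank along every trajectory, and whose exhaustive trajectories form a residual, path-connected set which is not simply connected.

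\vspace{3mm}

\section{Introduction}

An integral constraint $\|u\|_q\leq r$ describes a resource, such as fuel or energy, which is used up by the control. N.~Huseyin, A.~Huseyin and Guseinov \cite{hhg} showed for control-affine Urysohn equations that the unused part of the resource can be spent with an arbitrarily small effect on the trajectory. Hence the set $\X^*$ of trajectories generated by controls of norm $r$ is dense in the set $\X$ of all trajectories. Results of the same type for other integral equations and for differential equations are given in \cite{ah}, \cite{hh}, \cite{hhg2}. The set $\X$ is compact and path-connected \cite{hus}. As the fixed point set of a contraction with compact convex values, it is even an absolute retract, by a theorem of Ricceri \cite{ric}.

A trajectory which can be generated by spending the whole resource need not require it. For the scalar system $x(\xi)=\int_0^1u(s)\,ds$ both $\X$ and $\X^*$ consist of the constants in $[-r,r]$, but only $r$ and $-r$ are lost under every reduction of the resource. We call a trajectory \emph{exhaustive} if every admissible control generating it has norm $r$, and we ask the following question. \emph{When can a trajectory, or a continuous family of trajectories, be approximated by exhaustive ones?}

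Two lines of earlier work are close to this question. Gusev and Zykov \cite{gz} proved for differential systems with controllable linearization that a control leading to the boundary of the reachable set is a local minimizer of the energy (see also \cite{gus}). There the reachable set is finite-dimensional. The Baire category method of Cellina and of De Blasi and Pianigiani produces extremal solutions of differential inclusions (see \cite{cel}, \cite{dp}, \cite{bre}). There the constrained quantity, the velocity, is determined by the trajectory. In our problem a trajectory $x$ determines its control only modulo the null space of a compact operator $B(x)$, the control operator. If this null space is fixed and has infinite codimension, the argument of \cite{hhg} adapts easily and gives approximation with any number of parameters (Proposition \ref{fixed}). In general the null space moves with $x$, and a perturbation which is expensive for $B(x)$ may cost nothing for the operator of the perturbed trajectory. It turns out that the answer then depends on the number of parameters. We have not found this question in the literature.

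Section 2 contains the conditions on the system and the basic estimates. In Section 3 we construct small perturbations which cannot be reproduced cheaply. In Section 4 it is proved that a generic trajectory is either exhaustive or a manifold point of $\X$ (Theorem \ref{generic}), and that for single trajectories and for paths the approximation by exhaustive trajectories is equivalent to the approximation by trajectories for which $B(x)$ has infinite rank (Theorem \ref{paths}). In Section 5 it is shown that this equivalence fails for two or more parameters, even for smooth Volterra systems (Theorem \ref{wild}).

\section{Preliminaries}

Let $\Omega$ be a compact subset of a Euclidean space with Lebesgue measure $\mu(\Omega)>0$, and let $1<q<\infty$, $\frac1p+\frac1q=1$, $r>0$, $\lambda\geq0$. We write $L_q=L_q(\Omega;\mathbb{R}^m)$, $L_p=L_p(\Omega;\mathbb{R}^n)$ and $U=\{u\in L_q:\|u\|_q\leq r\}$. The system is
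\begin{equation}\label{sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_\Omega\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]\,ds .
\end{equation}
A trajectory generated by the admissible control $u\in U$ is a function $x\in L_p$ which satisfies (\ref{sys}) almost everywhere. The following conditions are assumed throughout.

\vspace{2mm}

\textbf{2.A.} The functions $f$, $K_1$ (with values in $\mathbb{R}^n$) and $K_2$ (with values in $\mathbb{R}^{n\times m}$) are measurable for each fixed $x$, and are $p$-integrable for $x=0$.

\vspace{2mm}

\textbf{2.B.} For almost all values of the other variables, $f$, $K_1$ and $K_2$ are Lipschitz in $x$ with constants $\kappa_0$, $\gamma_1(\xi,s)$ and $\kappa_2$ respectively, where
\[
\kappa_1=\Big(\int_\Omega\Big(\int_\Omega\gamma_1(\xi,s)^q\,ds\Big)^{p/q}d\xi\Big)^{1/p}<\infty .
\]

\textbf{2.C.} $L:=\kappa_0+\lambda\kappa_1+br<1$, where $b=\lambda\kappa_2\,\mu(\Omega)^{1/p}$.

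\vspace{2mm}

Every system considered in \cite{hhg} satisfies these conditions, because the inequality $6^{p-1}[\kappa_0^p+(\lambda\kappa_1)^p+(br)^p]<1$ assumed there implies 2.C.

For $x\in L_p$ define the \emph{control operator} $B(x):L_q\to L_p$ by
\[
(B(x)u)(\xi)=\lambda\int_\Omega K_2(\xi,s,x(s))u(s)\,ds ,
\]
and put $c_*=(1+L)/(1-L)$. Existence, uniqueness and compactness in the next proposition go back to \cite{hus}. We shall mainly use the two-sided estimate.

\begin{proposition}\label{basic}
Each $B(x)$ is a norm limit of operators of finite rank, and
\begin{equation}\label{lip}
\|B(x)-B(y)\|\leq b\|x-y\|_p .
\end{equation}
Each $u\in U$ generates exactly one trajectory $S(u)$. If $x=S(u)$ and $v\in U$, then
\begin{equation}\label{two}
(1-L)\|S(v)-x\|_p\leq\|B(x)(v-u)\|_p\leq(1+L)\|S(v)-x\|_p .
\end{equation}
The map $S$ is continuous and takes closed balls contained in $U$ to compact sets. If $x$ is a trajectory and $v$ is a convex combination of $v_1,\dots,v_l\in U$, then
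\begin{equation}\label{conv}
\|S(v)-x\|_p\leq c_*\max_i\|S(v_i)-x\|_p .
\end{equation}
\end{proposition}

\begin{proof}
By H\"older's inequality, the norm of an integral operator $L_q\to L_p$ is at most the norm of its kernel in $L_p(\Omega\times\Omega)$. This gives (\ref{lip}). It also gives the first assertion, since degenerate kernels are dense in that space.

Write (\ref{sys}) as $x=A(x)+B(x)u$. By H\"older's inequality $A:L_p\to L_p$ is Lipschitz with constant $\kappa_0+\lambda\kappa_1$. So for $u\in U$ the right-hand side is a contraction with constant $L$, and $S$ is well defined. For $y=S(v)$ we have
\[
y-x-B(x)(v-u)=A(y)-A(x)+(B(y)-B(x))v ,
\]
and the right-hand side has norm at most $L\|y-x\|_p$. This proves (\ref{two}). Inequality (\ref{conv}) follows because the middle term of (\ref{two}) is convex in $v$. Since $B(x)$ is compact, (\ref{two}) shows that $S$ takes weakly convergent sequences to norm convergent ones. Closed balls of $L_q$ are weakly sequentially compact, and the remaining assertions follow.
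\end{proof}

In particular, for $u,v\in U$,
\begin{equation}\label{fibre}
S(v)=S(u)\quad\Longleftrightarrow\quad B(S(u))(v-u)=0 .
\end{equation}

Let $\X=S(U)$. Topological notions for sets of trajectories refer to this compact metric space. The set of exhaustive trajectories is
\[
\E=\X\setminus\{S(u):\|u\|_q<r\}.
\]
Its complement is dense and is a countable union of compact sets. The \emph{rank} of a trajectory $x$ is the rank of $B(x)$. Let $\Rk_d$ be the set of trajectories of rank at most $d$, which is closed by (\ref{lip}), and let $\X^\infty$ be the set of trajectories of infinite rank. Finally, let $\M$ be the open set of trajectories which have an open neighbourhood in $\X$ homeomorphic to $\mathbb{R}^d$ for some $d\geq0$.

A set $H\subset\X$ is called \emph{$k$-dense} if every continuous map $[0,1]^k\to\X$ is a uniform limit of continuous maps $[0,1]^k\to H$. Thus $0$-dense means dense, and a $(k+1)$-dense set is $k$-dense. By Baire's theorem in $C([0,1]^k;\X)$, a countable intersection of open $k$-dense sets is $k$-dense.

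\begin{proposition}\label{select}
For every $\varepsilon>0$ there is a continuous map $\sigma:\X\to L_q$ such that $\|\sigma(x)\|_q<r$ and $\|S(\sigma(x))-x\|_p\leq\varepsilon$ for all $x\in\X$.
\end{proposition}

\begin{proof}
Cover $\X$ by finitely many open balls of radius $\varepsilon/c_*$ with centres $S(u_i)$, where $\|u_i\|_q<r$. Take a subordinate partition of unity $\{\varphi_i\}$, put $\sigma(x)=\sum_i\varphi_i(x)u_i$, and apply (\ref{conv}).
\end{proof}

\begin{proposition}\label{finite}
Let $x\in\X\setminus\E$ have finite rank $d$. Then no trajectory of $\Rk_d$ sufficiently close to $x$ is exhaustive. If $x$ is an interior point of $\Rk_d$, then $x\in\M$.
\end{proposition}

\begin{proof}
Let $x=S(u)$, $\|u\|_q<r$, and let $Q\subset L_q$ be a $d$-dimensional subspace on which $B(x)$ is injective. By (\ref{lip}) there is $c>0$ such that
\begin{equation}\label{inj}
\|w\|_q\leq c\|B(y)w\|_p\quad\text{for all } w\in Q \text{ and all } y \text{ near } x .
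\end{equation}
If such a $y=S(v)$ belongs to $\Rk_d$, then $B(y)Q$ is the whole range of $B(y)$. Hence $B(y)(v-u)=B(y)w$ for some $w\in Q$, and $\|w\|_q\leq2c\|y-x\|_p$ by (\ref{two}). For $y$ close to $x$ we get $\|u+w\|_q<r$, and $y=S(u+w)$ by (\ref{fibre}). This proves the first assertion.

By (\ref{fibre}) and (\ref{inj}) the map $w\mapsto S(u+w)$ is injective on a small closed ball of $Q$ centred at $0$, so it maps this ball homeomorphically onto its image. If $x$ is an interior point of $\Rk_d$, the preceding argument shows that the image contains a neighbourhood of $x$. Thus $x\in\M$.
\end{proof}

\section{Perturbations which Cannot Be Reproduced Cheaply}

For a bounded linear operator $B:L_q\to L_p$ and an integer $d\geq0$ set
\[
\beta_d(B)=\sup_h\ \min_{\omega\in\mathbb{S}^d}\|Bh(\omega)\|_p ,
\]
where $h$ runs over the odd continuous maps from the unit sphere $\mathbb{S}^d\subset\mathbb{R}^{d+1}$ to the closed unit ball of $L_q$. These minimax values, of the kind used for the $p$-Laplacian in \cite{dr}, take the place of singular values. Clearly $|\beta_d(B)-\beta_d(B')|\leq\|B-B'\|$. If $B$ has rank greater than $d$, then $\beta_d(B)>0$. Otherwise $\beta_d(B)=0$ by the Borsuk--Ulam theorem. By Proposition \ref{basic} the functions $x\mapsto\beta_d(B(x))$ are therefore $b$-Lipschitz and tend to zero pointwise. Since $\X$ is compact,
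\begin{equation}\label{unif}
\max_{x\in\X}\beta_d(B(x))\to0\quad\text{as } d\to\infty .
\end{equation}

\begin{proposition}\label{linear}
Let $B_t:L_q\to L_p$ be operators depending norm continuously on a parameter $t$ in a compact interval, and suppose that $\beta(t)=\beta_d(B_t)>0$ for all $t$. Then there is a continuous function $w(t)\in L_q$ such that $\|w(t)\|_q\leq1$, $\|B_tw(t)\|_p\leq\beta(t)$ and
\begin{equation}\label{expensive}
\|B_t(w(t)-v)\|_p\geq\frac{\beta(t)}{32}\quad\text{whenever }\ \|v\|_q\leq\frac1{32}.
\end{equation}
\end{proposition}

\begin{proof}
Dividing $B_t$ by $\beta(t)$, we may assume that $\beta(t)=1$. Consider the seminorms
\[
\nu_t(w)=\inf_{v\in L_q}\big(\|v\|_q+\|B_t(w-v)\|_p\big),
\]
which are a form of Peetre's $K$-functional \cite{bl}. The infimum can be restricted to $\|v\|_q\leq\|w\|_q$, so
\begin{equation}\label{nu}
|\nu_t(w)-\nu_s(w)|\leq2\|w\|_q\|B_t-B_s\| .
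\end{equation}
To obtain (\ref{expensive}) it suffices to ensure that $\nu_t(w(t))\geq\frac1{16}$.

First we show that for each $t$ there is $w$ with
\begin{equation}\label{good}
\|w\|_q\leq1,\qquad\|B_tw\|_p=\tfrac12,\qquad\nu_t(w)\geq\tfrac14 .
\end{equation}
Take an odd continuous map $h$ of $\mathbb{S}^d$ into the unit ball with $\|B_th\|_p\geq\frac12$. After division by $2\|B_th\|_p$ we may assume that $\|B_th\|_p\equiv\frac12$. Suppose that $\nu_t(h(\omega))<\frac14$ for all $\omega$. The condition
\[
\|v\|_q+\|B_t(h(\omega)-v)\|_p<\tfrac14
\]
is convex in $v$ and open in $\omega$, so a partition of unity gives a continuous solution $v(\omega)$. Its odd part is also a solution, and we may take $v$ odd. Then $4v$ maps $\mathbb{S}^d$ into the unit ball and $\|B_t(4v(\omega))\|_p>1$ for all $\omega$. This contradicts $\beta(t)=1$. So some $h(\omega)$ satisfies (\ref{good}).

Now divide the interval by points $t_0<\dots<t_l$ so that $\|B_t-B_s\|\leq\frac1{128}$ for $s,t$ in the same subinterval. Choose $w_i$ satisfying (\ref{good}) for $t=t_i$. We adjust the signs of $w_1,\dots,w_l$ successively. Write $\nu=\nu_{t_i}$. By the Hahn--Banach theorem there is a linear functional $\phi$ with $|\phi|\leq\nu$ and $\phi(w_i)=\nu(w_i)$. Choose the sign of $w_{i+1}$ so that $\phi(w_{i+1})\geq0$. For $w=(1-\tau)w_i+\tau w_{i+1}$, $0\leq\tau\leq1$, we have
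\[
\nu(w)\geq\phi(w)\geq(1-\tau)\nu(w_i),\qquad \nu(w)\geq\tau\nu(w_{i+1})-(1-\tau)\nu(w_i).
\]
Adding twice the first inequality to the second and using (\ref{nu}), we get
\[
3\nu(w)\geq(1-\tau)\nu(w_i)+\tau\nu(w_{i+1})\geq\tfrac{15}{64}.
\]
Let $w(t)$ be the piecewise linear function with $w(t_i)=w_i$. Then $\|w(t)\|_q\leq1$, $\|B_tw(t)\|_p\leq\frac12+\frac1{128}$, and $\nu_t(w(t))\geq\frac5{64}-\frac1{64}=\frac1{16}$ by (\ref{nu}).
\end{proof}

For the rest of this section fix $u_0$ with $\|u_0\|_q<r$, and choose $\rho>0$ such that
\begin{equation}\label{rho}
\|u_0\|_q+2\rho<r,\qquad 64b\rho<1-L .
\end{equation}
Put $\delta=\rho/96$. Let $V$ and $V'$ be the closed balls in $L_q$ with centre $u_0$ and radii $\delta$ and $2\delta$, and set
\begin{equation}\label{Z}
Z=S(V),\qquad \eta_d(x)=\frac{\rho\,\beta_d(B(x))}{1-L}.
\end{equation}
The set $Z$ is compact and disjoint from $\E$. The function $\eta_d$ is continuous on $\X$ and vanishes exactly on $\Rk_d$.

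\begin{proposition}\label{escape}
Let $u(t)\in V'$ be continuous on a compact interval, and suppose that $x(t)=S(u(t))\notin\Rk_d$ for all $t$. Then there is a continuous function $w(t)$ with $\|w(t)\|_q\leq1$ such that, for all $t$,
\[
S(u(t)+\rho w(t))\notin Z
\]
and
\[
\|S(u(t)+\tau\rho w(t))-x(t)\|_p\leq\eta_d(x(t))\quad\text{for } 0\leq\tau\leq1 .
\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{linear} to $B_t=B(x(t))$. The controls in the statement are admissible by (\ref{rho}), and the estimate follows from (\ref{two}). We omit $t$ from the notation. Suppose that $y=S(u+\rho w)$ equals $S(u')$ with $u'\in V$. Then $v=(u'-u)/\rho$ satisfies $\|v\|_q\leq3\delta/\rho=\frac1{32}$, and $B(y)(w-v)=0$ by (\ref{fibre}). From (\ref{expensive}), (\ref{lip}) and (\ref{rho}) we obtain
\[
\frac{\beta}{32}\leq\|(B(x)-B(y))(w-v)\|_p\leq2b\|x-y\|_p\leq\frac{2b\rho\beta}{1-L}<\frac{\beta}{32},
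\]
a contradiction.
\end{proof}

A trajectory near $Z$ may be generated only by controls far from $V$. The next proposition brings such controls into $V'$ while the trajectories stay off a prescribed part of $Z$.

\begin{proposition}\label{pull}
There is a constant $c_1$, depending only on $L$, $r$ and $\delta$, with the following property. Let $H\subset Z$ be nonempty and compact, and let $v:[0,1]\to U$ be continuous with $S(v(t))\notin H$ for all $t$. Then there is a homotopy $v_\tau:[0,1]\to U$, $0\leq\tau\leq1$, from $v$ to a path in $V'$ such that for all $\tau$ and $t$
\[
S(v_\tau(t))\notin H,\qquad \|S(v_\tau(t))-S(v(t))\|_p\leq c_1\dist(S(v(t)),H),
\]
and $v_\tau(t)\in V'$ whenever $v(t)\in V'$.
\end{proposition}

\begin{proof}
Put $y(t)=S(v(t))$ and $\alpha(t)=\dist(y(t),H)>0$. By (\ref{two}), for each $t$ there is $a\in V$ with
\[
\|B(y(t))(a-v(t))\|_p<2\alpha(t).
\]
This condition is convex in $a$ and open in $t$, so it has a continuous solution $a(t)\in V$. Move $v(t)$ along the segment towards $a(t)$ by the fraction $\vartheta=(1-L)/4$ of its length. By (\ref{two}), during this motion the trajectory stays within $\alpha(t)/2$ of $y(t)$. Hence its distance from $H$ stays between $\alpha(t)/2$ and $3\alpha(t)/2$. By convexity the distance of the control from $V$ never exceeds its initial value, and at the end it is at most $1-\vartheta$ times that value.

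Repeat this step $l$ times, where $2r(1-\vartheta)^l\leq\delta$. The resulting homotopy has the required properties with $c_1=(3/2)^l$.
\end{proof}

\begin{proposition}\label{join}
Suppose that $\X^\infty$ is $1$-dense. Then there is a constant $c_2$ such that any $x_0,x_1\in\X\setminus Z$ can be joined in $\X\setminus Z$ by a path of diameter at most $c_2\|x_0-x_1\|_p$.
\end{proposition}

\begin{proof}
Let $\Delta=\|x_0-x_1\|_p>0$. Below, $O(\Delta)$ denotes a quantity bounded by $\Delta$ times a constant depending only on $L$, $r$ and $\delta$. A path of trajectories is called \emph{short} if it stays within $O(\Delta)$ of $x_0$.

\emph{Step 1.} Join controls generating $x_0$ and $x_1$ by a segment. Its image under $S$ is short by (\ref{conv}). If it misses $Z$, we are done. Otherwise $\dist(x_i,Z)=O(\Delta)$ for $i=0,1$. Proposition \ref{pull}, applied to constant paths with $H=Z$, joins $x_i$ by a short path in $\X\setminus Z$ to a trajectory $y_i=S(v^i)$ with $v^i\in V'$. It remains to join $y_0$ to $y_1$. By (\ref{unif}) we can fix $d$ such that
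\begin{equation}\label{choice}
\max_{x\in\X}\eta_d(x)<\min\{\Delta,\ \dist(y_0,Z),\ \dist(y_1,Z)\}.
\end{equation}

\emph{Step 2.} Put $H=Z\cap\Rk_d$. We construct a path $u:[0,1]\to V'$ from $v^0$ to $v^1$ whose image under $S$ is short and misses $H$. The path $g(t)=S((1-t)v^0+tv^1)$ is short. If it misses $H$, we take the segment. Otherwise $H\neq\emptyset$ and $\dist(x_0,H)=O(\Delta)$.

Let $0<\varepsilon<\Delta$, and choose a path $\tilde g$ in $\X^\infty$ within $\varepsilon$ of $g$. It has positive distance from $H$. By Proposition \ref{select} there is $\sigma$ such that $S\circ\sigma\circ\tilde g$ misses $H$ and is within $2\varepsilon$ of $g$. For $i=0,1$ join $v^i$ to $\sigma(\tilde g(i))$ by a segment. By (\ref{conv}) its image is within $2c_*\varepsilon$ of $y_i$, and so it misses $Z$ if $\varepsilon$ is small. We have obtained a path $v$ in $U$ from $v^0$ to $v^1$ whose image is short and misses $H$.

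Apply Proposition \ref{pull} to $v$ and $H$. Let $u$ run first along $\tau\mapsto v_\tau(0)$, then along $t\mapsto v_1(t)$, and then backwards along $\tau\mapsto v_\tau(1)$. This path lies in $V'$ and its image misses $H$. The image is short because $c_1$ does not depend on $H$.

\emph{Step 3.} Put $x(t)=S(u(t))$ and
\[
\Theta=\{t\in[0,1]:\dist(x(t),Z)\leq\eta_d(x(t))\}.
\]
This compact set lies in $(0,1)$ by (\ref{choice}). If $t\in\Theta$, then $x(t)\notin\Rk_d$, since otherwise $\eta_d(x(t))=0$ and $x(t)\in H$. Hence $\Theta$ is covered by the interiors of finitely many disjoint closed intervals in $(0,1)$ on which $x(t)\notin\Rk_d$. On each of them take $w(t)$ from Proposition \ref{escape}. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $\Theta$, and supported in the interiors of these intervals. Extend $\chi w$ by zero and set
\[
y(t)=S\big(u(t)+\rho\chi(t)w(t)\big).
\]
This path joins $y_0$ to $y_1$. It is short, since $\|y(t)-x(t)\|_p\leq\eta_d(x(t))<\Delta$. For $t\notin\Theta$ the same estimate gives $y(t)\notin Z$. For $t\in\Theta$ we have $y(t)\notin Z$ by Proposition \ref{escape}.
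\end{proof}

\section{Exhaustive Trajectories and Paths}

Since $L_q$ is separable, the open ball $\{\|u\|_q<r\}$ is covered by countably many of the balls $V$ of Section 3. Therefore
\begin{equation}\label{cover}
\X\setminus\E=\bigcup_{j=1}^\infty Z_j ,
\end{equation}
where each $Z_j$ is a set of the form (\ref{Z}), with its own $u_0$ and $\rho$.

\begin{theorem}\label{generic}
The sets $\E$ and $\M$ are disjoint, and their union is residual in $\X$. The following statements are equivalent:

{\rm (a)} $\E$ is dense in $\X$;

{\rm (b)} no nonempty open subset of $\X$ is homeomorphic to a Euclidean space;

{\rm (c)} $\X^\infty$ is dense in $\X$.
\end{theorem}

\begin{proof}
If $x\in\M$, then by Brouwer's theorem every continuous map $\X\to\X$ sufficiently close to the identity takes the value $x$. The maps $S\circ\sigma$ of Proposition \ref{select} take no value in $\E$. Thus $\E\cap\M=\emptyset$.

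We claim that if $O\subset\X$ is open and contains no interior point of any $\Rk_d$, then $O\setminus\E$ is of the first category. By (\ref{cover}) it suffices to show that $Z\cap O$ has empty interior for every $Z$ of the form (\ref{Z}). Suppose that it contains the open ball of $\X$ with centre $x_0$ and radius $2\varepsilon$. By (\ref{unif}) there is $d$ with $\eta_d<\varepsilon$ on $\X$. Choose a trajectory $x\notin\Rk_d$ with $\|x-x_0\|_p<\varepsilon$. Since $x\in Z$, it is generated by a control in $V$. Proposition \ref{escape}, applied to a constant path, gives a trajectory $y\notin Z$ with $\|y-x\|_p<\varepsilon$. This contradiction proves the claim.

Take $O=\X\setminus\cl\M$. If $O$ contained an interior point of some $\Rk_d$, take the least such $d$. The open set $O\cap\operatorname{int}\Rk_d$ is not contained in $\Rk_{d-1}$ (we put $\Rk_{-1}=\emptyset$), so it has a nonempty open subset on which the rank equals $d$. That subset contains a trajectory which is not exhaustive, and this trajectory belongs to $\M$ by Proposition \ref{finite}. This is impossible. So the claim applies to $O$. Since the boundary of the open set $\M$ is nowhere dense, $\E\cup\M$ is residual.

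It follows that (a) and (b) are equivalent. If (b) holds, we have just seen that every $\Rk_d$ is nowhere dense, and (c) follows from Baire's theorem. If (c) holds, the claim with $O=\X$ gives (a).
\end{proof}

\begin{theorem}\label{paths}
For every $k\geq0$, if $\E$ is $k$-dense, then $\X^\infty$ is $k$-dense. For $k=0$ and $k=1$ the converse is also true. Moreover, if $\X^\infty$ is $1$-dense, then every path in $\X$ with endpoints in $\E$ is a uniform limit of paths in $\E$ with the same endpoints.
\end{theorem}

\begin{proof}
Let $\E$ be $k$-dense. Then each $Z_j$ in (\ref{cover}) has $k$-dense complement. By Proposition \ref{select}, so does every compact subset of $\E$. By Proposition \ref{finite} the set $\E\cap(\Rk_d\setminus\Rk_{d-1})$ is relatively closed in $\Rk_d\setminus\Rk_{d-1}$, and hence it is a countable union of compact sets. Thus $\X\setminus\X^\infty$ is covered by countably many compact sets with $k$-dense complements, and $\X^\infty$ is $k$-dense.

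The converse for $k=0$ is contained in Theorem \ref{generic}. Let $\X^\infty$ be $1$-dense. By the case $k=0$, each $Z_j$ is nowhere dense. Fix $j$, a path $g:[0,1]\to\X$ and $\varepsilon>0$. Choose $0=t_0<\dots<t_l=1$ so that the oscillation of $g$ on each subinterval is less than $\varepsilon$. Choose $x_i\in\X\setminus Z_j$ within $\varepsilon$ of $g(t_i)$, taking $x_i=g(t_i)$ whenever $g(t_i)\notin Z_j$. Joining consecutive points by Proposition \ref{join}, we obtain a path in $\X\setminus Z_j$ within $(3c_2+2)\varepsilon$ of $g$, where $c_2$ does not depend on $\varepsilon$.

So the paths missing $Z_j$ form a dense open subset of $C([0,1];\X)$. They also form a dense open subset of the complete space of paths with prescribed endpoints in $\E$. Baire's theorem and (\ref{cover}) complete the proof.
\end{proof}

\begin{corollary}\label{connected}
Suppose that $\X^\infty$ is $1$-dense, for instance that every trajectory has infinite rank. Then $\E$ is residual, path-connected and locally path-connected.
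\end{corollary}

\begin{proof}
The set $\E$ is a dense $G_\delta$. By (\ref{conv}) and Theorem \ref{paths}, any $x_0,x_1\in\E$ are joined by a path in $\E$ which stays within $(c_*+1)\|x_0-x_1\|_p$ of $x_0$.
\end{proof}

\section{Families with Two Parameters}

In this section we identify $\mathbb{R}^2$ with $\mathbb{C}$ and denote the closed unit disc by $D$.

\begin{theorem}\label{wild}
Let $1<q<\infty$ and $0<\varepsilon<r$. There is a system (\ref{sys}) with $\Omega=[0,1]$, $n=4$, $m=2$, $f=0$, $\lambda=1$ and $C^\infty$ kernels $K_1,K_2$ vanishing for $s\geq\xi$, which satisfies 2.A--2.C and the conditions of \cite{hhg}, and has the following properties.

{\rm (a)} Every trajectory has infinite rank.

{\rm (b)} There is a continuous map $g_0:D\to\X$ with $g_0(\partial D)\subset\E$ such that, for every continuous $g:D\to\X$ sufficiently close to $g_0$ on $\partial D$, some trajectory in $g(D)$ is generated by a control of norm less than $\varepsilon$.
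\end{theorem}

The system will consist of infinitely many stages. At each stage the control acts, in the relevant region, only through its projection onto a line, and the lines form a M\"obius bundle. Every section of this bundle has a zero, near which the stage is cheap. To repeat the argument at the next stage we replace the zero section by a link with two components. This device is modelled on Bing's doubling of a solid torus \cite{bing}. The resulting obstruction is of the same kind as the wild Cantor sets in the Hilbert cube \cite{wong}.

Let $e:\mathbb{C}\to\mathbb{C}$ be smooth and compactly supported, with $e(z)=z/|z|$ for $\frac12\leq|z|\leq2$. Define a real linear map of $\mathbb{C}$ by
\[
P(z)c=\tfrac12\big(c+e(z)\bar c\,\big).
\]
Its trace is $1$, so it is never zero. For $\frac12\leq|z|\leq2$ it is the orthogonal projection onto the line $\mathbb{R}\sqrt z$. Consider the three-dimensional manifolds
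\[
N=\big\{(z,y)\in\mathbb{C}^2:\tfrac12<|z|<2,\ y\in\mathbb{R}\sqrt z\,\big\},\qquad N_0=\{(z,y)\in N:|y|<1\}.
\]
The M\"obius band $\Sigma_1=\{(z,y)\in N:|z|=1,\ |y|\leq\frac18\}$ and the annulus $\{(z,0):\frac34\leq|z|\leq\frac54\}$ meet transversally along the circle $\Gamma=\{(z,0):|z|=1\}$.

Join the two boundary circles of the annulus by a band which misses $\Sigma_1$. For this, complete the segment $[\frac34,\frac54]\times\{0\}$ by an arc to a smooth simple closed curve in the real rectangle $(\frac12,2)\times[0,1)$, with the arc passing above the point $(1,\frac18)$. Sweep the arc by the rotations $(z,y)\mapsto(\exp(2i\varphi)z,\exp(i\varphi)y)$ with small $|\varphi|$, and round off the corners. The annulus together with this band is a compact smooth surface $\Sigma_2\subset N_0$. We have $\Sigma_1\cap\Sigma_2=\Gamma$, and each boundary $\Lambda_i=\partial\Sigma_i$ is a single circle.

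Since $\Lambda_i$ bounds a surface, the first Stiefel--Whitney class of $N$ vanishes on it. Its normal bundle is therefore orientable, and hence trivial. Choose disjoint closed tubular neighbourhoods
\[
T_i\cong\Lambda_i\times\{\zeta\in\mathbb{C}:|\zeta|\leq4\},\qquad T_i\subset N_0,\qquad T_1\cap\Sigma_2=T_2\cap\Sigma_1=\emptyset .
\]
Let $G:\mathbb{C}^2\to\mathbb{C}$ be a smooth compactly supported function which equals the coordinate $\zeta$ on $T_1\cup T_2$.

Call a pair $(W,z)$ \emph{odd} if $W\subset\mathbb{C}$ is open and bounded, $z:\cl W\to\mathbb{C}$ is continuous, $|z|>2$ on $\partial W$, and the Brouwer degree $\deg(z,W,0)$ is odd. In particular $W\neq\emptyset$.

\begin{proposition}\label{odd}
Let $(W,z)$ be odd. Let $y:\cl W\to\mathbb{C}$ be continuous, and suppose that $F(t)=(z(t),y(t))\in N$ whenever $\frac12<|z(t)|<2$. Then there is an open set $W'$ such that $\cl W'\subset W$, $F(\cl W')\subset N_0$ and the pair $(W',G\circ F)$ is odd.
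\end{proposition}

\begin{proof}
Approximate $z$ and $y$ uniformly on $\cl W$ by smooth functions $\tilde z$ and $\tilde c$. Define
\[
\tilde F=(\tilde z,P(\tilde z)\tilde c):\ \big\{t\in W:\tfrac12<|\tilde z(t)|<2\big\}\to N .
\]
If the approximation is close enough, then $(W,\tilde z)$ is odd, and so the preimages of compact subsets of $N$ under $\tilde F$ are compact. We may also assume that
\begin{equation}\label{close}
\tilde F(t)\in T_i,\ \ |G(\tilde F(t))|\leq3\quad\Longrightarrow\quad F(t)\in T_i,\ \ |G(F(t))-G(\tilde F(t))|<1 .
\end{equation}
Indeed, for such $t$ the point $\tilde F(t)$ lies in a fixed compact subset of the interior of $T_i$ in $N$. For a close approximation this gives $\frac12<|z(t)|<2$, and then $F(t)=(z(t),P(z(t))y(t))$ is a point of $N$ close to $\tilde F(t)$.

Adding constants to $\tilde z$ and $\tilde c$ gives a family of maps which is a submersion into $N$ as a function of the constants. By the parametric transversality theorem \cite{gp} we may therefore assume that $\tilde F$ is transversal to the surface $\{|z|=1\}\cap N$, to $\Gamma$, and to $\Lambda_i$ and $\Sigma_i\setminus\Lambda_i$ for $i=1,2$.

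The set $\{t\in W:|\tilde z(t)|=1\}$ consists of finitely many circles. If they are oriented as the boundary of $\{t\in W:|\tilde z(t)|\leq1\}$, the winding numbers of $\tilde z$ along them add up to the odd number $\deg(\tilde z,W,0)$. On each circle $P(\tilde z)\tilde c$ is a section of the line bundle $\mathbb{R}\sqrt{\tilde z}$ with simple zeros. The number of zeros is odd exactly when the bundle is nontrivial, that is, when the winding number is odd. Hence $\tilde F^{-1}(\Gamma)$ has an odd number of points.

The sets $\ell_i=\tilde F^{-1}(\Sigma_i)$ are compact one-dimensional manifolds with boundaries $\tilde F^{-1}(\Lambda_i)$. They cross each other transversally at the points of $\tilde F^{-1}(\Gamma)$ and have no other common points. The open sets
\[
O_i=\{t:\tilde F(t)\in T_i,\ |G(\tilde F(t))|<3\},\qquad i=1,2,
\]
are disjoint. Moreover $\partial\ell_i\subset O_i$ and $O_1\cap\ell_2=O_2\cap\ell_1=\emptyset$.

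Suppose that for $i=1,2$ every component of $O_i$ contains an even number of points of $\partial\ell_i$. Join these points in pairs by arcs inside the components. This turns $\ell_1$ and $\ell_2$ into two finite systems of closed curves in the plane and creates no new common points. The two systems have an odd number of transversal crossings. This is impossible, because the mod $2$ intersection number of two closed curves in the plane is zero.

So some component $W'$ of some $O_i$ contains an odd number of points of $\partial\ell_i$. These are exactly the zeros of $G\circ\tilde F$ in $W'$, and they are nondegenerate. Also $\cl W'\subset\tilde F^{-1}(T_i)\subset W$ and $|G\circ\tilde F|=3$ on $\partial W'$. Thus $\deg(G\circ\tilde F,W',0)$ is odd. By (\ref{close}) we have $F(\cl W')\subset T_i\subset N_0$, $|G\circ F|>2$ on $\partial W'$, and $G\circ F$ has the same degree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wild}]
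\emph{The system.} Put $a_j=2^{-j-2}\varepsilon$ for $j\geq0$. Let $G_1(z,y)=z$, and let $G_j=G$ for $j\geq2$. For $\omega\in\mathbb{C}^2$ and $c\in\mathbb{C}$ define
\[
\Phi_0(\omega)=0,\qquad \Psi_0(\omega)c=(c/a_0,\,0),
\]
\[
\Phi_j(\omega)=(G_j(\omega),\,0),\qquad \Psi_j(\omega)c=\big(0,\,P(G_j(\omega))c/a_j\big),\qquad j\geq1 .
\]
The functions $\Phi_j$ and $\Psi_j$ are smooth and globally Lipschitz in $\omega$, and $\Psi_j(\omega)\neq0$.

Let $J_0,J_1,\dots$ be disjoint closed intervals in $(0,1)$, each lying to the right of the preceding one. Take smooth functions $\chi_j$ and $\psi_j\geq0$ supported in $J_j$ such that $\|\psi_j\|_p=1$ and $\chi_j=1$ on the support of $\psi_j$. Set
\begin{align*}
K_1(\xi,s,x)&=\sum_{j\geq0}\theta_{j+1}\,\chi_{j+1}(\xi)\,\frac{\psi_j(s)}{\|\psi_j\|_1}\,\Phi_j(x/\theta_j),\\
K_2(\xi,s,x)&=\sum_{j\geq0}\theta_{j+1}\,\chi_{j+1}(\xi)\,\psi_j(s)\,\Psi_j(x/\theta_j).
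\end{align*}
Here $\theta_0=1$. Given $\kappa>0$, the numbers $\theta_{j+1}>0$ are chosen successively, so small that the $j$-th terms of both series are $\kappa$-Lipschitz in $x$ and have $C^j$ norms at most $2^{-j}$ on $[0,1]^2\times\{\|x\|\leq j+1\}$. Then $K_1$ and $K_2$ are smooth and vanish for $s\geq\xi$. They are $\kappa$-Lipschitz in $x$, because the terms have disjoint supports in $(\xi,s)$. For small $\kappa$, Conditions 2.A--2.C and the conditions of \cite{hhg} hold.

For $u\in U$ put $c_j=\int_0^1\psi_j(s)u(s)\,ds$. Solving (\ref{sys}) successively on $J_0,J_1,\dots$, we find that $S(u)=\sum_j\theta_j\chi_j\omega_j$, where $\omega_0=0$ and $\omega_{j+1}=\Phi_j(\omega_j)+\Psi_j(\omega_j)c_j$. In other words, $\omega_1=(z_1,0)$ and $\omega_{j+1}=(z_j,y_j)$ for $j\geq1$, where
\begin{equation}\label{rec}
z_1=c_0/a_0,\qquad y_j=P(z_j)c_j/a_j,\qquad z_{j+1}=G(z_j,y_j).
\end{equation}
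The numbers $z_j,y_j$ determine the trajectory and are continuous functions on $\X$. Note that $\|\psi_j^{p-1}\|_q=1$ and $\int_0^1\psi_j\psi_j^{p-1}ds=1$.

\emph{Proof of (a).} For a trajectory $x$ and $c\in\mathbb{C}$ we have
\[
B(x)(c\,\psi_j^{p-1})=\theta_{j+1}\chi_{j+1}\Psi_j(\omega_j)c .
\]
So for every $j$ the range of $B(x)$ contains a nonzero function supported in $J_{j+1}$. Hence the rank is infinite.

\emph{Proof of (b).} Put $g_0(t)=S(rt\,\psi_0^{p-1})$ for $t\in D$. Every control $u$ generating $g_0(t)$ has $c_0=rt$, and $|c_0|\leq\|u\|_q$. Thus $g_0(\partial D)\subset\E$.

Let $g:D\to\X$ be continuous, and regard the coordinates $z_j,y_j$ of $g(t)$ as functions of $t$. Assume that $g$ is so close to $g_0$ on $\partial D$ that $|z_1(t)-rt/a_0|<2$ there. Since $r/a_0>4$, the pair $(W_1,z_1)$ is odd, where $W_1$ is the open disc. By (\ref{rec}) we have $(z_j,y_j)\in N$ whenever $\frac12<|z_j|<2$. Repeated application of Proposition \ref{odd} therefore gives odd pairs $(W_j,z_j)$ such that
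\[
\cl W_{j+1}\subset W_j,\qquad (z_j,y_j)\in N_0\ \text{ on }\cl W_{j+1}.
\]
The nested nonempty compact sets $\cl W_j$ have a common point $t_*$. At this point $|z_1|<2$, $|y_j|<1$ and $P(z_j)y_j=y_j$ for all $j\geq1$. By (\ref{rec}) the trajectory $g(t_*)$ is generated by the control
\[
u_*=a_0z_1(t_*)\psi_0^{p-1}+\sum_{j\geq1}a_jy_j(t_*)\psi_j^{p-1},
\]
and $\|u_*\|_q\leq2a_0+\sum_{j\geq1}a_j=\frac34\varepsilon$.
\end{proof}

\begin{corollary}
For the system of Theorem \ref{wild} the set $\X^\infty$ is $k$-dense for all $k$, whereas $\E$ is $k$-dense exactly for $k=0$ and $k=1$. The set $\E$ is residual, path-connected and locally path-connected, but it is not simply connected.
\end{corollary}

\begin{proof}
The positive assertions follow from (a), Theorem \ref{paths} and Corollary \ref{connected}. By (b), the map $g_0$ is not a uniform limit of maps into $\E$, and the loop $g_0|_{\partial D}$ bounds no disc in $\E$.
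\end{proof}

For comparison we record a parametric form of the density theorem of \cite{hhg}. It shows that no such obstruction occurs for the set $\X^*=\{S(u):\|u\|_q=r\}$, and that the obstruction for $\E$ comes from the motion of the null space.

\begin{proposition}\label{fixed}
For every system satisfying 2.A--2.C the set $\X^*$ is $k$-dense for all $k$. If $\ker B(x)$ is the same for all $x\in\X$ and has infinite codimension, then $\E$ is $k$-dense for all $k$.
\end{proposition}

\begin{proof}
Let $Q=\{0\}$ in the first case and $Q=\ker B(x)$ in the second. By reflexivity, every element of $L_q/Q$ of norm at most $r$ has a representative in $U$. By (\ref{two}), $S$ induces a continuous map on the closed ball of radius $r$ in $L_q/Q$. The image of the boundary sphere is $\X^*$ in the first case and, by (\ref{fibre}), is $\E$ in the second.

Let $\varepsilon>0$. The space $L_q/Q$ is reflexive and infinite-dimensional, so it contains a weakly null sequence of unit vectors. The operators induced by $B(x)$, $x\in\X$, form a compact family of compact operators. Hence there is a unit vector $w\in L_q/Q$ with $\|B(x)w\|_p\leq\varepsilon$ for all $x\in\X$. Take $\sigma$ from Proposition \ref{select}. There is exactly one $\tau(x)\in(0,2r)$ for which $\sigma(x)+\tau(x)w$ has norm $r$ in $L_q/Q$, and it depends continuously on $x$. By (\ref{two}) the continuous map $x\mapsto S(\sigma(x)+\tau(x)w)$ is within $\varepsilon+2r\varepsilon/(1-L)$ of the identity. Its values lie in $\X^*$, respectively in $\E$. Composing a given family with this map proves the assertion.
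\end{proof}

\end{document}
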